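\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ins}{\operatorname{in}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Phase Transitions in the Agreement Time of\\ Arc-Balanced Networks on Random Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast a large sparse network agrees under the continuous-time consensus rule when its persistent graph is bidirectional and its weights are arc-balanced. Such weights may vary arbitrarily in time, provided that at each instant any two differ by at most a factor $A$. Fix $d\geq3$ and $A=(d-1)^a>1$. For a random $d$-regular graph on $n$ nodes we prove that, with high probability, the worst-case agreement time is of order $\log n$ if $a<1$, is $n^{a-1+o(1)}$ if $1\leq a\leq3$, and is $n^{(a+1)/2+o(1)}$ if $a\geq3$. Constant weights attain these orders. The upper bounds follow from two deterministic estimates for bidirectional graphs of bounded degree. One uses expansion and governs the first two phases, and the other uses the diameter and governs the third. We also show that no family of bidirectional graphs of maximum degree $d$ has logarithmic agreement time once $A\geq d-1$.
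\end{abstract}

{\bf Keywords:} Consensus, Persistent Graphs, Arc Balance, Convergence Rate, Random Graphs

\section{Introduction}

In DeGroot's model of opinion formation \cite{degroot} and its continuous-time counterpart, each individual moves its belief toward the beliefs of its contacts. The attention given to a contact changes over time and need not be returned in equal measure. One would like to read off from the network whether the beliefs merge, and how long this takes.

Shi and Johansson \cite{sj} approached both questions through the \emph{persistent graph}, formed by the arcs whose weights have infinite integral. They assumed \emph{arc balance}: at each time, the weights of any two persistent arcs are within a factor $A$ of each other. They showed that continuous-time agreement then holds exactly when the persistent graph has a root. They also asked how the structure of this graph affects the speed, and gave a bound in terms of its diameter $d_0$. Related results cover cut-balanced weights \cite{ht}, balance over time windows \cite{xia}, averaging inequalities \cite{pcc} and decaying excitation \cite{ccp}.

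For large networks the speed is much less well understood than convergence itself. The estimate of \cite{sj} gives an agreement time of order $d_0(4nA)^{d_0}$ on $n$ nodes, which is superpolynomial on every network of bounded degree. Bounds that scale well with $n$ usually require a stationary distribution common to all times \cite{noot,ot,ss}, or assume that the evolving distribution stays comparable to a fixed one \cite{sz}. Arc balance provides neither, since a factor $A$ on each edge compounds along paths.

Two results on random walks come closest to our setting. Olesker-Taylor, Sauerwald and Sylvester \cite{oss} treat constant reversible weights on a $d$-regular expander with spectral gap $\gamma$. They show that the gap stays bounded below if adjacent edge weights have ratio at most $1+\gamma/32$, and can be polynomially small if the ratio is $2d$. Doron, Moshkovitz, Oh and Zuckerman \cite{dmoz} show that adversarial walks on lossless expanders accumulate entropy. These works do not locate the critical imbalance or determine the speed beyond it.

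We do both for almost all regular bidirectional networks. Let $T$ be the worst-case time needed to halve the spread of the beliefs, with the smallest weight normalized to one. For a random $d$-regular persistent graph, with $d\geq3$ and $A=(d-1)^a$ fixed, we prove that with high probability
\[
T=\begin{cases}
\Theta(\log n), & 1<A<d-1,\\
n^{a-1+o(1)}, & d-1\leq A\leq(d-1)^3,\\
n^{(a+1)/2+o(1)}, & A\geq(d-1)^3.
\end{cases}
\]
The first two phases come from a comparison inequality for bounded-degree expanders, which needs neither reversibility nor a stationary distribution. The third comes from a diameter bound. Thus the diameter, the parameter proposed in \cite{sj}, sets the exponent once $A\geq(d-1)^3$. Below that value the speed is set by the expansion of small sets.

Section 2 defines the agreement time. Section 3 proves the bounds for general bidirectional graphs, and Section 4 proves the matching result for random regular graphs. Section 5 discusses the influence of single individuals and the remaining gaps, and Section 6 concludes.

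\section{Problem Definition}

The beliefs of the nodes in $\mathcal V=\{1,\dots,n\}$ evolve by
\begin{equation}\label{sys}
\dot x_i(t)=\sum_{j\neq i}W_{ij}(t)\big[x_j(t)-x_i(t)\big],
\end{equation}
where the weights are nonnegative and locally integrable. The spread $\Hh(t)=\max_ix_i(t)-\min_ix_i(t)$ is nonincreasing. As in \cite{sj}, the arc $(j,i)$ is \emph{persistent} if $\int_0^\infty W_{ij}=\infty$. \emph{Arc balance} with constant $A>1$ means that $W_{ij}(t)\leq AW_{km}(t)$ for all $t$ and all persistent arcs $(j,i)$ and $(m,k)$.

Throughout the paper the persistent graph $\G$ is connected and \emph{bidirectional}: $(j,i)$ is persistent whenever $(i,j)$ is. We regard it as an undirected graph, although $W_{ij}$ and $W_{ji}$ may differ. Its degrees are at most $d$, where $d\geq3$, and its diameter is $d_0$. We write
\[
b=d-1,\qquad a=\log_bA,\qquad L=\lfloor\log_bn\rfloor .
\]
A ball $B(i,r)$ has at most $3b^r$ nodes. For $S\subseteq\mathcal V$, let $\ins(S)$ be the number of edges inside $S$, and $\partial S$ the set of edges with exactly one end in $S$. The letters $c,C$ denote positive constants that depend only on $A$, $d$ and the constants in the assumptions. We always take $n$ large in terms of these.

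\begin{defn}
Weights are \emph{admissible} if they lie in $[1,A]$ on the arcs of $\G$ and vanish elsewhere. The \emph{agreement time} $T(\G,A)$ is the least $t$ such that $\Hh(t)\leq\Hh(0)/2$ for all admissible weights and all initial beliefs. The same quantity for constant admissible weights is $T_{\rm c}(\G,A)$.
\end{defn}

Clearly $T_{\rm c}\leq T$, and both are nondecreasing in $A$.

Write $x(t)=\Phi(t)x(0)$. A \emph{walker} is a Markov chain that jumps from $i$ to $j$ at rate $W_{ij}$. Row $i$ of $\Phi(t)$ is the law at time $t$ of the walker started at $i$ with the reversed rates $W(t-\cdot)$. Reversal preserves admissibility. By Dobrushin's formula \cite{seneta},
\begin{equation}\label{dob}
\sup_{x(0)}\frac{\Hh(t)}{\Hh(0)}=1-\min_{i,j}\sum_k\min\{\Phi_{ik}(t),\Phi_{jk}(t)\}.
\end{equation}
We call the minimum on the right the \emph{overlap}. If the overlap at time $t$ is at least $\delta$ for all admissible weights, then iteration gives
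\begin{equation}\label{iter}
T\leq t\lceil1/\delta\rceil .
\end{equation}

The agreement time controls every arc-balanced system with persistent graph $\G$.

\begin{lem}
Assume arc balance. Let $\underline W(t)$ be the smallest persistent weight and $\theta(t)$ the sum of the nonpersistent weights. If $\int_s^t\underline W\geq T(\G,A)$, then
\[
\Hh(t)\leq\Big(1-\tfrac12e^{-\int_s^t\theta}\Big)\Hh(s).
\]
\end{lem}

\pf By adding a small constant to the persistent weights and passing to the limit, we may assume $\underline W>0$. In the time variable $\int\underline W$ the persistent weights are admissible. So their transition matrix $\Phi^p$ over $[s,t]$ has overlap at least $1/2$. The other arcs increase the off-diagonal entries of the generator and decrease each diagonal entry by at most $\theta$. Hence the full transition matrix is entrywise at least $e^{-\int_s^t\theta}\Phi^p$, and (\ref{dob}) applies. \eop

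\section{Agreement on General Bidirectional Graphs}

We use two assumptions on the persistent graph.

\medskip
\noindent{\bf A1} {\it (Expansion)} There is $\eta>0$ such that $|\partial S|\geq\eta|S|$ whenever $|S|\leq n/2$.

\noindent{\bf A2} {\it (Edge Growth)} There are $\sigma\in(0,1)$, $\alpha>0$ and $\beta>1$ such that, whenever $|S|\leq\sigma n$,
\[
\ins(S)\leq\alpha|S|\qquad\text{and}\qquad\ins(S)+|\partial S|\geq\alpha\beta|S| .
\]

Under A2, a small set touches at least $\beta$ times as many edges as it contains.

\begin{thm}\label{upper}
(a) We always have $T\leq Cd_0^2(Ab)^{d_0/2}$.

(b) If A1 and A2 hold and $A<\beta$, then $T\leq C\log n$.

(c) If A1 and A2 hold and $A>\beta$, then $T\leq Cn^{\log_\beta A-1}\log n$.
\end{thm}

\begin{thm}\label{lower}
The following hold for every connected bidirectional graph with degrees at most $d$.

(a) $T_{\rm c}\geq c\log n$.

(b) If $A\geq b$, then $T_{\rm c}\geq c\log^2n$.

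(c) If $A>b$, then $T_{\rm c}\geq cn^{\min\{a-1,\,a/2\}}/\log n$.
\end{thm}

\begin{remark}\label{regular}
In a $d$-regular graph, $2\ins(S)+|\partial S|=d|S|$. So if $0<h<d$ and $|\partial S|\geq h|S|$ for $|S|\leq\sigma n$, then A2 holds with $\alpha=(d-h)/2$ and $\beta=(d+h)/(d-h)$. In particular, Theorem \ref{upper} applies to all regular expanders.
\end{remark}

\subsection{Preliminaries}

The first lemma follows the whole profile of the walker's law. The use of such a concave profile goes back to Lov\'asz and Simonovits \cite{ls}. Here it is evaluated at levels spaced by the factor $A$, which gives a closed inequality that does not involve the weights.

\begin{lem}\label{level}
Assume A2. Let $p(t)$ be the law of a walker with admissible rates, and put $I(\lambda,t)=\sum_i\min\{p_i(t),\lambda\}$. Fix $\lambda>0$. For almost every $t$ with $I(\lambda,t)\leq\sigma n\lambda/A$,
\begin{equation}\label{levelineq}
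\partial_tI(\lambda)\geq\alpha\beta\big[I(A\lambda)-I(\lambda)\big]-\alpha A\big[I(\lambda)-I(\lambda/A)\big].
\end{equation}
\end{lem}

\pf Let $S_\zeta=\{i:p_i>\zeta\}$, so that $I(\lambda)=\int_0^\lambda|S_\zeta|\,d\zeta$. For almost every $t$, the derivative $\partial_tI(\lambda)$ is the net flow out of $S_\lambda$. Summing over edges,
\[
\partial_tI(\lambda)=\sum_{p_j\leq\lambda<p_i}(p_iW_{ij}-p_jW_{ji})\geq\sum_{p_j\leq\lambda<p_i}(p_i-Ap_j).
\]
For all $x\geq y\geq0$ we claim that
\begin{equation}\label{edge}
(x-Ay)\mathbf 1_{\{y\leq\lambda<x\}}\geq\int_\lambda^{A\lambda}\mathbf 1_{\{x>\zeta\}}d\zeta-A\int_{\lambda/A}^\lambda\mathbf 1_{\{y>\zeta\}}d\zeta .
\end{equation}
If $y\leq\lambda<x$, the right side is $\min\{x,A\lambda\}-\max\{Ay,\lambda\}\leq x-Ay$. If $x\leq\lambda$, the first integral vanishes. If $y>\lambda$, the subtracted term is $(A-1)\lambda$, which is at least the first integral. This proves (\ref{edge}).

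Apply (\ref{edge}) to each edge, with $x$ and $y$ the larger and smaller values of $p$ at its ends. We get
\[
\partial_tI(\lambda)\geq\int_\lambda^{A\lambda}\big(\ins(S_\zeta)+|\partial S_\zeta|\big)d\zeta-A\int_{\lambda/A}^\lambda\ins(S_\zeta)\,d\zeta .
\]
Every set here has size at most $|S_{\lambda/A}|\leq AI(\lambda)/\lambda\leq\sigma n$. So A2 gives (\ref{levelineq}). \eop

For lower bounds it is convenient to steer the walker. A \emph{strategy} chooses the rates out of the current node, within $[1,A]$, as a function of the sequence of nodes visited so far. Standard policy improvement turns strategies into constant weights.

\begin{lem}\label{trap}
Let $S$ and $S^*$ be disjoint nonempty sets. Suppose that for each of them some strategy, from some starting node, has expected exit time at least $\tau$. Then $T_{\rm c}\geq\tau/4$.
\end{lem}

\pf For constant admissible weights let $g_i$ be the expected exit time from $S$ starting at $i$, with $g=0$ outside $S$. By compactness, choose weights that maximize $\sum_ig_i$. For $i\in S$ we have $\sum_jW_{ij}(g_j-g_i)=-1$. If other admissible rates out of $i$ made this sum larger, adopting them would increase $g_i$ and decrease no $g_j$. So the sum is at most $-1$ for all admissible rates. Under any strategy, $g(X_t)+t$ is therefore a supermartingale until the walker $X_t$ exits. Hence $\max g\geq\tau$.

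Start the walker with the chosen constant weights at a maximizer $i$ of $g$. The Markov property gives $g_i\leq t+g_i\Pr(\text{no exit by time }t)$. So it exits by time $t$ with probability at most $t/\tau$.

This fixes only the rates out of nodes of $S$, and we can treat $S^*$ in the same way at the same time. With $x(0)=\mathbf 1_S$ we obtain $\Hh(t)\geq1-2t/\tau$. \eop

\subsection{Proof of Theorem \ref{upper}}

\noindent{\it Part (a).} Consider the chain on $\{0,1,\dots\}$ that steps down at rate $1$ and up at rate $Ab$, except that it leaves $0$ at rate $Ad$. Let $v_k(t)$ be the probability that it is at $0$ at time $t$ when started at $k$. By coupling, $v_k$ is nonincreasing in $k$.

Fix a node $z$ and put $y_i=v_{\dist(i,z)}$. Each $i\neq z$ has at least one neighbor closer to $z$ and at most $b$ neighbors farther away. It follows that $\dot y_i\leq\sum_jW_{ij}(y_j-y_i)$, and this also holds at $i=z$. By comparison, $\Phi_{iz}(t)\geq y_i(t)$. Any two nodes are within distance $r=\lceil d_0/2\rceil$ of a common node, so the overlap is at least $v_r(t)$.

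Interchanging the rates $1$ and $Ab$ multiplies the probability of each trajectory from $r$ to its first visit to $0$ by $(Ab)^r$. After the interchange, the mean hitting time is $r/(Ab-1)\leq r$. So the original chain hits $0$ by time $2r$ with probability at least $(Ab)^{-r}/2$. It then stays there for a unit of time with probability $e^{-Ad}$. Hence $v_r(t)\geq e^{-Ad}(Ab)^{-r}/(4r)$ for some integer $t\leq2r$, and (\ref{iter}) gives the result.

\medskip
\noindent{\it Parts (b) and (c).} Put $\mu=\min\{A,\beta\}$ and $N=\lfloor\log_\mu(\sigma n/A)\rfloor$. Consider the chain on $\{0,\dots,N\}$ with down rate $\alpha\beta$, up rate $\alpha A$ and absorbing ends. Let $q_k(t)$ be the probability that it is at $0$ at time $t$ when started at $k$. Then $q_0=1$, $q_N=0$, and for $0<k<N$,
\[
\dot q_k=\alpha\beta(q_{k-1}-q_k)-\alpha A(q_k-q_{k+1}),\qquad q_k(0)=0 .
\]
The gambler's ruin formula gives $q_k\leq(\mu/A)^k\leq\sigma nA^{-k-1}$.

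We claim that every walker satisfies
\begin{equation}\label{comp}
I(A^{-k},t)\geq q_k(t),\qquad 0\leq k\leq N .
\end{equation}
Let $\Delta_k=\max\{q_k-I(A^{-k}),0\}$. Then $\Delta_0=\Delta_N=0$, and all $\Delta_k$ vanish at $t=0$. Where $\Delta_k>0$, the bound on $q_k$ shows that Lemma \ref{level} applies with $\lambda=A^{-k}$. Hence $\dot\Delta_k\leq\alpha\beta\Delta_{k-1}+\alpha A\Delta_{k+1}$ almost everywhere. Gr\"onwall's inequality proves (\ref{comp}).

If $A<\beta$, the chain started at $N-1$ is absorbed at $0$ with probability at least $1-A/\beta$. Its mean absorption time is at most $N/(\alpha\beta-\alpha A)$. So $q_{N-1}(t_1)\geq c$ for some $t_1\leq CN$. If $A>\beta$, interchange the two rates as in part (a) to get $q_{N-1}(t_1)\geq c(\beta/A)^{N-1}$. In both cases $\lambda=A^{1-N}$ satisfies
\[
I(\lambda,t_1)\geq c\mu^{N-1}\lambda\geq c_1n\lambda
\]
for a constant $c_1>0$. Thus at least $c_1n/2$ nodes have $p_i(t_1)\geq c_1\lambda/2$.

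By A1 and the degree bound, there is a constant $r$ such that at least $2n/3$ nodes lie within distance $r$ of these nodes. In one unit of time the walker follows a prescribed path of length at most $r$, with no other jump, with probability at least $e^{-Ad}/r!$. So every row of $\Phi(t_1+1)$ is at least $c\lambda$ on at least $2n/3$ nodes. The overlap is therefore at least $cn\lambda/3\geq cn^{1-\log_\mu A}/3$. Now (\ref{iter}) proves both parts. \eop

\subsection{Proof of Theorem \ref{lower}}

Two independent uniform nodes $u,v$ satisfy $\dist(u,v)\geq L-2$ with probability at least $1-3b^{-3}\geq5/8$. For such a pair, the balls of radius $r=\lfloor(L-3)/2\rfloor$ around $u$ and $v$ are disjoint.

With unit rates, the distance $k$ from the center of a ball has drift at most $d$, so the mean exit time is at least $r/d$. If $A\geq b$, give rate $b$ to one neighbor closer to the center and rate $1$ to the others. Then $k^2$ has drift at most $2b$, so the mean exit time is at least $r^2/(2b)$. Lemma \ref{trap} gives (a) and (b).

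For (c) we use the two-center weighting of \cite{oss} with random centers; distance-based weightings also appear in \cite{azar}. Let $\pi_i=A^{-\dist(i,\{u,v\})}$, and on each arc put $W_{ij}=\max\{\pi_i,\pi_j\}/\pi_i\in\{1,A\}$. Let $S=\{i:\dist(i,u)\leq\dist(i,v)\}$ and $x(0)=\mathbf 1_S$. Since $\pi_iW_{ij}$ is symmetric, both $\sum_{i\notin S}\pi_ix_i$ and $\sum_{i\in S}\pi_i(1-x_i)$ grow at rate at most
\[
Q=\sum_{\{i,j\}\in\partial S}\max\{\pi_i,\pi_j\}.
\]
As $\pi_u=\pi_v=1$, we get $x_u(t)-x_v(t)\geq1-2Qt$. So $T_{\rm c}\geq1/(4Q)$.

If $i\in S$ has a neighbor outside $S$, then $\dist(i,v)\leq\dist(i,u)+1$. Therefore
\[
Q\leq dA^2\sum_iA^{-\max\{\dist(i,u),\dist(i,v)\}},
\]
and
\[
\mathbb E\big[Q;\ \dist(u,v)\geq L-2\big]\leq Cn\sum_{k\geq L/2-1}A^{-k}\min\{1,3b^k/n\}^2\leq CL\big(n^{-a/2}+n^{1-a}\big).
\]
The last step holds because the summands are at most $9b^{(2-a)k}/n^2$ for $k\leq L$, and at most $A^{-k}$ for $k>L$. Some pair of distinct centers therefore gives (c). \eop

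\section{Agreement on Random Regular Graphs}

In this section $\G$ is uniformly distributed over the simple $d$-regular graphs on $n$ nodes, with $dn$ even. \emph{With high probability} means with probability tending to one as $n\to\infty$.

\begin{thm}\label{main}
Fix $d\geq3$ and $A=b^a>1$. With high probability the following hold.

(a) If $A<d-1$, then $c\log n\leq T_{\rm c}\leq T\leq C\log n$.

(b) If $A=d-1$, then $c\log^2n\leq T_{\rm c}\leq T\leq n^{o(1)}$.

(c) If $A>d-1$, then both $T_{\rm c}$ and $T$ equal $n^{\kappa+o(1)}$, where
\[
\kappa=\min\Big\{a-1,\ \frac{a+1}2\Big\}.
\]
\end{thm}

\begin{remark}
The main difficulty is the lower bound for $a>2$, where Theorem \ref{lower} falls short. Attraction to a center penalizes each step along an escape path by a factor $A$. Making all side branches of the path fast raises the penalty to about $Ab$. However, a walker diverted into a side branch must be brought home by another route, and these routes must keep away from the second trap. We build the two traps together, in finitely many layers.
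\end{remark}

\subsection{Preliminaries}

Let $\TT$ be the infinite $d$-regular tree, viewed as the universal cover of $\G$. For $S\subseteq\mathcal V$, let $\widetilde S\subseteq\TT$ be the set of lifts of nodes of $S$. Its \emph{components} are those of the induced forest. A walk in $\G$ has a unique lift once a lift of one of its positions is given. Let $K_0$ be the largest number of lifts of a single node in a ball of radius $L$ in $\TT$.

\begin{lem}\label{random}
Fix $\delta>0$. There are $\eta,\sigma>0$ such that, with high probability:

(i) A1 holds;

(ii) $|\partial S|\geq(d-2-\delta)|S|$ whenever $|S|\leq\sigma n$;

(iii) $d_0=(1+o(1))L$;

(iv) $K_0\leq n^{o(1)}$.
\end{lem}

\pf Statements (i), (ii) and (iii) are proved in \cite{boll}, \cite[Theorem 4.16]{hlw} and \cite{bf}, respectively.

For (iv), fix $\epsilon\in(0,1)$, and put $R=\lfloor(1-\epsilon)L\rfloor$ and $k=\lceil3/\epsilon\rceil$. The lifts of $y$ within distance $R$ of a lift of $x$ correspond to the nonbacktracking walks from $x$ to $y$ of length at most $R$. Build the union $H$ of these walks from $\{x,y\}$ as follows. Take a walk that uses a missing edge. Follow it from its first missing edge, adding edges and nodes, until it arrives at a node already present. Each such step adds an \emph{ear} with $j\leq R$ new edges and $j-1$ new nodes.

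Use the configuration model, which is simple with probability bounded below \cite{bollbook}. Any $s=O(\log n)$ prescribed disjoint pairs of half-edges are all matched with probability $(1+o(1))(dn)^{-s}$. Among the first $k$ ears, one of length $j$ can be specified in at most $d^2(kR+2)^2(ndb)^{j-1}$ ways. So the expected number of pairs $x,y$ with a sequence of $k$ ears is at most
\[
(1+o(1))\,n^2\Big(\sum_{j\leq R}d(kR+2)^2b^{j-1}/n\Big)^k\leq n^{2-k\epsilon+o(1)}\to0 .
\]
Thus, with high probability, every $H$ has $O(L)$ nodes.

With high probability, every ball of radius $\lfloor L/5\rfloor$ in $\G$ contains at most one cycle \cite[Lemma 2.1]{lsly}. In such a ball, at most two nonbacktracking walks have given ends and a given length. Each of our walks splits into at most six pieces of length at most $\lfloor L/5\rfloor$, with ends in $H$. So there are $O(L^6)$ walks. A ball of radius $L$ in $\TT$ is covered by $3b^{L-R}$ balls of radius $R$. Hence $K_0\leq n^{2\epsilon}$ with high probability, and $\epsilon$ was arbitrary. \eop

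From now on we fix a sequence of $d$-regular graphs satisfying (i) and (iv). All randomness below belongs to the construction or to the walker. Factors $n^{o(1)}$ are uniform in the nodes and radii involved.

\begin{defn}
Let $0\leq\rho\leq L$ be an integer. A nonempty set $S\subseteq\mathcal V$ is \emph{$(\rho,K)$-thin} if $|S|\leq Kb^{L-\rho}$ and every ball of radius $\rho$ in $\TT$ meets at most $K$ components of $\widetilde S$. It is \emph{$\rho$-thin} if this holds with $K=n^{o(1)}$.
\end{defn}

A single node is $(L,K_0)$-thin. We need three elementary properties.
\begin{itemize}
\item[(P1)] A $(\rho,K)$-thin set $S$ is $(\rho',K)$-thin for $\rho'\leq\rho$. A ball of radius $\rho+j$ meets at most $3b^jK$ components of $\widetilde S$, since it is covered by $3b^j$ balls of radius $\rho$.
\item[(P2)] The union of a $(\rho,K)$-thin set and a $(\rho,K')$-thin set is $(\rho,K+K')$-thin.
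\item[(P3)] Let $S$ be $(\rho,K)$-thin and $S\subseteq S'$. If every node of $S'$ is joined to $S$ by a path in $S'$ of length at most $r\leq\rho$, then $S'$ is $(\rho-r,3K)$-thin. Indeed, a component of $\widetilde{S'}$ within distance $\rho-r$ of a point contains a component of $\widetilde S$ within distance $\rho$ of it.
\end{itemize}

By A1 and Cheeger's inequality \cite{lp}, there is $m=O(\log n)$ such that the laws of any two lazy simple random walks on $\G$ are within total variation distance $1/4$ after $m$ steps. On $\TT$, such a walk ever visits a given point at distance $j$ with probability $b^{-j}$.

\begin{lem}\label{avoid}
Let $Y$ be $(r+\ell,K)$-thin and $x\in\TT$. Consider the components of $\widetilde Y$ at distance at least $r+\ell$ from $x$. The lazy walk from $x$ comes within distance $r$ of one of them in $m$ steps with probability at most $3(m+1)Kb^{-\ell}$.
\end{lem}

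\pf By (P1), at most $3b^jK$ components have distance $r+\ell+j$ from $x$. The $r$-neighborhood of each is entered through a single point at distance $\ell+j$ from $x$. Sum over $0\leq j\leq m$. \eop

Fix a home node $u$. A \emph{route} from a node $y$ is a pair of $m$-step lazy walks, the first from $y$ and the second from $u$. They are coupled so that they end at the same node with probability at least $3/4$. In that event the route is \emph{closed}, and it forms a walk from $y$ to $u$ of at most $2m$ steps. This is routing through a random intermediate node, as in \cite{vb}. Put $J=\lceil\log^2n\rceil$.

\begin{lem}\label{routes}
Let $X\ni u$ be $(\rho,K)$-thin. Draw $J$ routes from each node of $X$, all independently. With probability at least $1-ne^{-J}$, every set obtained by adding to $X$ the nodes of some of these routes is $(\rho,CJm^2KK_0)$-thin.
\end{lem}

\pf The size bound is immediate. Fix a ball $B=B(x,\rho)$ in $\TT$. Up to covering transformations there are $n$ choices. Each component of the lift of the enlarged set that meets $B$ contains one of the following:
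\begin{enumerate}
\item a component of $\widetilde X$ that meets $B$;
\item a lift of $u$ in $B(x,L)$;
\item a lifted first walk that meets $B$ and starts in a component of $\widetilde X$ missing $B$;
\item a lifted second walk that meets $B$ and starts outside $B(x,L)$.
\end{enumerate}
There are at most $K+K_0$ objects of the first two kinds. We count the other two kinds over all drawn routes.

A component of $\widetilde X$ at distance $\rho+j$ from $x$ has at most $b^i$ points at distance $\rho+j+i$. A walk from such a point meets $B$ with probability at most $b^{-j-i}$, and cannot do so if $j+i>m$. By (P1), the expected number of the third kind is at most
\[
J\sum_{j=1}^m3b^jK\cdot mb^{-j}=3Jm^2K .
\]
There are at most $3b^jK_0$ lifts of $u$ at distance $L+j$ from $x$. So the expected number of the fourth kind is at most
\[
J|X|\sum_{j=1}^m3b^jK_0\,b^{\rho-L-j}\leq3JmKK_0 .
\]

Each node has at most $K_0$ lifts in $B$, so one route contributes at most $\Lambda=2(m+1)K_0$ objects. For a sum $\Sigma$ of independent variables in $[0,\Lambda]$ we have $\mathbb Ee^{\Sigma/\Lambda}\leq e^{2\mathbb E\Sigma/\Lambda}$. Hence $\Pr(\Sigma\geq2\mathbb E\Sigma+J\Lambda)\leq e^{-J}$. A union bound over the balls finishes the proof. \eop

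\subsection{Enlarging a Trap}

Assume $A>b$, fix $0<\epsilon<\kappa/13$, and put
\[
\ell_1=\Big\lceil\frac{\epsilon L}{a-1}\Big\rceil,\qquad\ell_2=\Big\lceil\frac{\epsilon L}{a+1}\Big\rceil,\qquad\omega=\lceil\sqrt L\,\rceil .
\]
Both $(b/A)^{\ell_1}$ and $(Ab)^{-\ell_2}$ are of order $n^{-\epsilon}$, and $\ell_2+2\omega\leq\ell_1$ for large $n$.

The next proposition adds one layer to a trap. The layer costs $\ell_1$ in thinness, but only $\ell_2$ in distance from the opposing set $Y$.

\begin{prop}\label{grow}
Let $D>\ell_2$ and $\rho\geq\ell_1$ be integers. Suppose that $S\supseteq B(u,5\ell_1)$ is $\rho$-thin, that $Y$ is $(D+5\ell_1)$-thin, and that $\dist(S,Y)\geq D$. Then there is a $(\rho-\ell_1)$-thin set $S'\supseteq S$ with $\dist(S',Y)\geq D-\ell_2$ and the following property.

From each $s\in S$ there is a strategy with an almost surely finite stopping time. The walker stays in $S'$ up to and including that time, and stops at $u$ with probability at least $1-n^{-\epsilon+o(1)}$.
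\end{prop}

\pf {\it Step 1: The set $S'$.} Let $U=\{i:\dist(i,Y)\geq D-\ell_2\}$. For $X\subseteq U$, let $N_r(X)$ be the set of nodes joined to $X$ by a path in $U$ of length at most $r$.

For each $0\leq i\leq\ell_1$, draw $J$ independent routes from every node of $X_i=N_i(S)$. Let $X_i^+$ consist of $X_i$ and those of these routes that are closed and lie in $U$. Define
\[
S'=\bigcup_{i=0}^{\ell_1}N_{\ell_1-i}(X_i^+)\subseteq U .
\]
By (P3), $X_i$ is $(\rho-i)$-thin. By Lemma \ref{routes}, with probability $1-o(1)$ the same holds for every $X_i^+$. Then $S'$ is $(\rho-\ell_1)$-thin by (P2) and (P3).

\medskip
{\it Step 2: The dangerous directions.} For each $s\in S$ fix a lift $o$, root $\TT$ at $o$, and write $|x|=\dist(o,x)$. Call a component of $\widetilde Y$ \emph{near} if its distance from $o$ is at most $D+3\ell_1$, and \emph{far} otherwise. Let $Z$ be the set of points at depth $\ell_2$ on the geodesics from $o$ to the near components. Thinness of $Y$ gives $|Z|\leq n^{o(1)}$. Let $\mathcal P$ be the union of the geodesics from $o$ to $Z$.

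Call $x\in\TT$ \emph{safe} if it is not a strict descendant of a point of $Z$ and has distance at least $D$ from every far component. The geodesic from a safe point to a near component passes through the corresponding point of $Z$, so its length is at least $D-\ell_2$. Thus safe points project into $U$.

Suppose $Z\neq\emptyset$. Let $\mathcal F$ be the set of points within distance $2\omega$ of $\mathcal P$ that are not strict descendants of points of $Z$. These points have depth at most $\ell_1$, so they are safe. Since $\mathcal F$ contains the ancestors of its points, each $x\in\mathcal F$ projects into $X_{|x|}\subseteq S'$.

A \emph{launch point} is a point $y\in\mathcal F$ at distance exactly $2\omega$ from $\mathcal P$. Let $\hat y$ be its nearest point in $\mathcal P$, and let $\TT_y$ be its component in $\TT\setminus\mathcal P$. Then $\TT_y$ contains no descendant of a point of $Z$, and it can be left only through $\hat y$.

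If $Z=\emptyset$, we take $o$ as the only launch point and put $\TT_o=\TT$. Conditions involving $\mathcal P$ are then void.

\medskip
{\it Step 3: Good routes.} For a launch point $y$, consider the $J$ routes drawn from its projection as a node of $X_{|y|}$. Call such a route \emph{good} if it is closed and
\begin{itemize}
\item its first walk, lifted to start at $y$, stays at distance greater than $D+\ell_1$ from all far components and greater than $\omega$ from $\mathcal P$;
\item its second walk stays at distance greater than $D+4\ell_1$ from $Y$.
\end{itemize}
Far components have distance at least $D+2\ell_1$ from $y$. Also $\dist(u,Y)\geq D+5\ell_1$, because $B(u,5\ell_1)\subseteq S$. By two applications of Lemma \ref{avoid}, a route is good with probability at least $3/4-b^{-\omega}-n^{o(1)}b^{-\ell_1}\geq1/2$.

There are at most $3n^2$ pairs $(s,y)$, and $3n^22^{-J}\to0$. We can therefore fix the routes so that $S'$ is $(\rho-\ell_1)$-thin and every pair has a good route.

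Choose a good route for $y$, and lift it as a single walk from $y$ to a lift $\tilde u$ of $u$. Every point of $\mathcal P$ is within distance $D+3\ell_1$ of $\widetilde Y$, so the second half also stays at distance greater than $\omega$ from $\mathcal P$. Hence the lifted route lies in $\TT_y$, and all points of $\TT_y$ within distance $\ell_1$ of it are safe. In particular, the route belongs to $X_{|y|}^+$.

Let $\Gamma$ be the geodesic from $y$ to $\tilde u$. It is contained in the lifted route. Consequently every point of $\TT_y$ within distance $\ell_1-|y|$ of $\Gamma$ projects into $S'$.

\medskip
{\it Step 4: Rides.} We describe the strategy for the lifted walker. It alternates between two modes, rides and flights.

A \emph{ride} starts at a launch point $y$. It uses rate $A$ toward $\tilde u$ and rate $1$ in the other $b$ directions. It ends in success at $\tilde u$, in failure at distance $\ell_1-|y|$ from $\Gamma$, or in a \emph{return} at $\hat y$, whichever comes first. By Steps 2 and 3, its projection stays in $S'$.

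During a ride, $\dist(x,\tilde u)$ has drift $b-A$. The function $(A/b)^{\dist(x,\Gamma)}$ has drift $0$ off $\Gamma$ and at most $A-b$ on $\Gamma$. So the ride ends almost surely, and the sum of the two functions is a nonnegative supermartingale with initial value at most $2m+1$. Therefore
\begin{equation}\label{ride}
\Pr(\text{failure})\leq(2m+1)(b/A)^{\ell_1-|y|},\qquad\Pr(\text{return})\leq\xi:=(2m+1)(b/A)^{\omega}.
\end{equation}
If $Z=\emptyset$, a single ride from $o$ is the required strategy. Assume from now on that $Z\neq\emptyset$.

\medskip
{\it Step 5: Flights.} Define
\[
F(x)=\sum_{z\in Z}b^{-\dist(x,z)},\qquad V(x)=F(x)^{a+1}.
\]
A \emph{flight} starts at a point $w\in\mathcal P$. It uses rate $A$ toward neighbors where $F$ is smaller and rate $1$ toward the others. It ends in failure on $Z$, or else at a launch point. It stays in the finite set $\mathcal F$ and ends almost surely.

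We claim that $V$ is a supermartingale during a flight. At $x\notin Z$, the ratios $r=F(x')/F(x)$ over the $d$ neighbors $x'$ lie in $[1/b,b]$ and have mean $1$. The drift of $V$ is $V(x)\sum_{x'}\varphi(r)$, where
\[
\varphi(r)=\begin{cases}A(r^{a+1}-1),&r\leq1,\\ r^{a+1}-1,&r\geq1.\end{cases}
\]
Since $b^{a+1}=Ab$, the function $\varphi$ agrees with the linear function $\frac{Ab-1}{b-1}(r-1)$ at $1/b$, $1$ and $b$. It is convex on each of the two intervals between these points, so it lies below that linear function. The drift is therefore nonpositive.

Let $V^*$ be the largest value of $V$ during the flight. The maximal inequality gives $\Pr(V^*\geq\lambda V(w))\leq1/\lambda$. Moreover $V\leq|Z|^{a+1}$ everywhere, and
\begin{equation}\label{vlow}
V(x)\geq(Ab)^{|x|-\ell_2},\qquad x\in\mathcal P .
\end{equation}
So $V^*/V(w)\leq n^C$. Integrating the tail bound gives
\begin{equation}\label{vmax}
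\mathbb EV^*\leq CL\,V(w).
\end{equation}

{\it Step 6: The failure probability.} Start with a flight from $o$. Begin a ride whenever a flight reaches a launch point, and a new flight after each return. Stop at the first success or failure. Since $\xi<1$, this happens almost surely.

Let $f(w)$ be the probability of eventual failure from a flight started at $w\in\mathcal P$, and let $R=\max_{\mathcal P}f/V$. If the first flight fails, then $V^*\geq1$. If it ends at a launch point $y$, it has visited $\hat y$, so $V(\hat y)\leq V^*$. Since $|y|=|\hat y|+2\omega$, the bounds (\ref{ride}) and (\ref{vlow}) show that the following ride fails with probability at most
\[
n^{-\epsilon+o(1)}(A/b)^{|\hat y|}\leq n^{o(1)}V(\hat y).
\]
The probability that this ride returns and a failure occurs later is at most $\xi RV(\hat y)$. By (\ref{vmax}),
\[
f(w)\leq\big(n^{o(1)}+\xi R\big)\mathbb EV^*\leq CL\big(n^{o(1)}+\xi R\big)V(w).
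\]
As $L\xi\to0$, we conclude that $R\leq n^{o(1)}$. Finally, $V(o)=|Z|^{a+1}(Ab)^{-\ell_2}\leq n^{-\epsilon+o(1)}$. Hence $f(o)\leq n^{-\epsilon+o(1)}$. \eop

\subsection{Proof of Theorem \ref{main}}

\noindent{\it Upper bounds}

By Lemma \ref{random}(ii) and Remark \ref{regular}, A2 holds with high probability for values of $\beta<b$ arbitrarily close to $b$. Theorem \ref{upper}(b) then gives $T\leq C\log n$ for $A<b$. Theorem \ref{upper}(c) gives $T\leq n^{a-1+o(1)}$ for $A\geq b$. By Lemma \ref{random}(iii), Theorem \ref{upper}(a) gives $T\leq n^{(a+1)/2+o(1)}$.

\medskip
\noindent{\it Lower bounds}

The lower bounds in (a) and (b) are contained in Theorem \ref{lower}. For (c), put
\[
\ell=\max\{\ell_1,2\ell_2\}=\epsilon L/\kappa+O(1),\qquad M=\lfloor\kappa/\epsilon\rfloor-12,
\]
\[
\rho_k=L-5\ell_1-k\ell,\qquad D_k=\rho_k-6\ell_1 .
\]
The number $M$ does not depend on $n$, and $D_M\geq\ell-O(1)>\ell_2$.

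Choose $u,v$ with $\dist(u,v)\geq L-2$, and let $S_0=B(u,5\ell_1)$ and $S_0^*=B(v,5\ell_1)$. We construct increasing sets $S_k,S_k^*$, $0\leq k\leq M$, that are $\rho_k$-thin and have distance at least $D_k$ from each other. For $k=0$ this follows from (P3) and the choice of $u,v$.

Given $S_k$ and $S_k^*$, apply Proposition \ref{grow} with $S=S_k$, $Y=S_k^*$ and $D=D_k$. The resulting set $S_{k+1}$ has distance at least $D_k-\ell_2$ from $S_k^*$, and it is thin at radius $\rho_k-\ell_1=D_k+5\ell_1$. So the proposition applies again with home node $v$, $S=S_k^*$, $Y=S_{k+1}$ and $D=D_k-\ell_2$. It gives $S_{k+1}^*$. The two new sets are $\rho_{k+1}$-thin, and their distance is at least $D_k-2\ell_2\geq D_{k+1}$. The number of steps is bounded, so all factors $n^{o(1)}$ remain of that form.

Now steer a walker from $u$ as follows. Use unit rates until its first jump, which takes mean time $1/d$ and lands in $S_0$. Run the strategy for $S_0\subseteq S_1$. If it fails, the walker is in $S_1$, and we run the strategy for $S_1\subseteq S_2$, and so on. After any success the walker is at $u$, and we start a new round.

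The walker stays in $S_M$ until all $M$ strategies fail in one round. In each round this has conditional probability at most
\[
n^{-M\epsilon+o(1)}\leq n^{-\kappa+13\epsilon+o(1)} .
\]
So the mean exit time from $S_M$ is at least $n^{\kappa-13\epsilon-o(1)}$. The same holds for $S_M^*$, which is disjoint from $S_M$. Lemma \ref{trap} gives $T_{\rm c}\geq n^{\kappa-13\epsilon-o(1)}$. Since $\epsilon$ can be arbitrarily small, the theorem follows. \eop

\section{Discussions}

\subsection{Relation to the Wisdom of Crowds}

For admissible weights, all beliefs converge to $\sum_j\pi_jx_j(0)$, where the probability vector $\pi$ is the common limit of the rows of $\Phi(t)$. Golub and Jackson \cite{gj} showed that a large society aggregates independent information correctly when its largest influence $\max_j\pi_j$ tends to zero. Our comparison inequality controls this quantity too.

\begin{prop}
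(a) If A1 and A2 hold and $A<\beta$, then $\max_j\pi_j\leq Cn^{-c}$ for all admissible weights.

(b) If $A>b$, then for each node $u$ there are constant admissible weights with $\pi_u\geq(1-b/A)/3$.
\end{prop}

\pf For (a), apply (\ref{comp}) to a row of $\Phi(t)$ and let $t\to\infty$. The gambler's ruin formula gives
\[
\sum_j\min\{\pi_j,A^{-k}\}\geq1-(A/\beta)^{N-k}.
\]
Hence $\max_j\pi_j\leq A^{-k}+(A/\beta)^{N-k}$. Take $k=\lfloor N/2\rfloor$.

For (b), use weight $A$ toward neighbors closer to $u$ and weight $1$ otherwise. By reversibility, $\pi_j$ is proportional to $A^{-\dist(j,u)}$. These numbers sum to at most $\sum_r3(b/A)^r$. \eop

On random regular graphs, the value $A=d-1$ is therefore critical in two senses. Below it, all admissible weights give fast agreement and a vanishing influence to each individual. Above it, suitable weights delay agreement polynomially, and suitable weights give one individual a fixed share of the outcome.

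\subsection{Random vs.\ Designed Networks}

Theorems \ref{lower} and \ref{main} show that random regular graphs are nearly optimal among all bidirectional graphs of maximum degree $d$. They are optimal up to a constant factor for $A<d-1$, and up to a factor $n^{o(1)}$ for $d-1\leq A\leq(d-1)^2$.

For larger $A$, the lower bound $n^{\kappa-o(1)}$ holds for every sequence of $d$-regular expanders with $K_0=n^{o(1)}$, since its proof uses nothing else. We do not know whether some other graph does better. We also leave open the exact order of $T$ on random regular graphs at $A=d-1$.

\section{Conclusions}

We determined the worst-case agreement time of continuous-time arc-balanced dynamics on almost all regular bidirectional graphs, for fixed degree $d\geq3$ and fixed imbalance $A$. The answer is exact up to constants for $A<d-1$, and exact in the exponent otherwise. It has transitions at $A=d-1$ and at $A=(d-1)^3$. On these graphs, time variation of the weights does not change the exponent. Small-set expansion determines the speed up to the second transition, and the diameter determines it beyond.

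\end{document}
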